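# On the exact error of differentially private low rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapralov and Talwar asked how well a positive semidefinite $d\times d$ matrix can be approximated by a rank-$k$ matrix when perturbations of unit spectral norm must be hidden under $\epsilon$-differential privacy. For error $\lambda_{k+1}+\delta\lambda_1$, they showed that $\lambda_1$ of order $dk^3/(\epsilon\delta^6)$ suffices and that order $k(d-k)\log(1/\delta)/\epsilon$ is necessary.

We prove a lower bound that is sharp, including its constant, for fixed $\epsilon$ and $k=o(d)$. Among matrices with given $k+1$ largest eigenvalues, the optimal worst-case error equals an explicit function of these eigenvalues, up to $o(dk/\epsilon)$. One mechanism attains this error for all spectra, though we do not show that it runs in polynomial time. For fixed $\delta$, the threshold for $\lambda_1$ is therefore $(1+o(1))\,dk\sqrt{1-\delta^2}/(\epsilon\delta)$. In the same regime we determine the cost of a small aspect ratio $\lambda_k/\lambda_1$, which Kapralov and Talwar left open.

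## 1 Introduction

A low rank approximation of a covariance matrix is a summary of many people's data, and publishing it can reveal information about any one of them. Kapralov and Talwar [12] studied a strong form of protection. The input is a positive semidefinite (psd) matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. When $A$ changes by at most one in spectral norm, output probabilities may change by a factor of at most $e^\epsilon$.

Eigenvalues grow with the amount of data, so the cost of privacy can be expressed as a threshold on their size. Let $\lambda^*(d,k,\epsilon,\delta)$ be the infimum of those $\lambda$ for which some private mechanism, on every input with $\lambda_1\ge\lambda$, returns a matrix $B$ of rank at most $k$ such that
$$\|A-B\|\le\lambda_{k+1}+\delta\lambda_1$$
with probability at least $1/2$. The bounds of [12] on $\lambda^*$ differ by polynomial factors in $k$ and $1/\delta$. For the finer guarantee $\lambda_{k+1}+\delta\lambda_k$, their upper bound also grows with the inverse square of the *aspect ratio* $\lambda_k/\lambda_1$. They ask whether a small aspect ratio forces every private algorithm to use more data.

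**Our results.** Throughout, $\epsilon>0$ is fixed, $d\to\infty$ and $k=o(d)$. Write
$$t=dk/\epsilon,\qquad \tau=\lambda_{k+1},\qquad g_j=\lambda_j-\tau\quad(j\le k).$$
The optimal additive error turns out to be
$$h^*(A)=\inf\left\{h>0:\ \sum_{j\le k:\ g_j>h}\sqrt{\Big(\frac1h-\frac1{g_j}\Big)\Big(\frac1{h+2\tau}+\frac1{g_j}\Big)}\ \le\ \frac\epsilon d\right\}.\tag{1.1}$$
After multiplication by $d$, the $j$-th summand is the privacy cost of capturing the $j$-th eigenvector well enough for error $\tau+h$.

**Lower bounds.** Our main theorem shows that these costs cannot be reduced or shared between eigenvectors. It holds even if the mechanism knows the spectrum and may output a matrix of larger rank.

**THEOREM 1.1.** *Fix $\epsilon,\gamma>0$ and let $k\le\ell=o(d)$. Let $\lambda_1\ge\dots\ge\lambda_k\ge\tau\ge0$ be arbitrary, and let $A$ be a uniformly random symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_k,\tau,\dots,\tau$. If an $\epsilon$-differentially private mechanism outputs a matrix $B$ of rank at most $\ell$, then*
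$$\Pr\big[\|A-B\|\le\tau+h^*(A)-\gamma t\big]\le e^{-\Omega_\gamma(dk)}.$$

**Rank-$k$ approximation.** The lower bound is attained, with no assumption on eigengaps or on the size of $A$.

**THEOREM 1.2.** *Fix $\epsilon,\gamma>0$ and let $k=o(d)$. There is an $\epsilon$-differentially private mechanism, not necessarily efficient, that on every psd input $A$ outputs a symmetric matrix $B$ of rank at most $k$ with*
$$\|A-B\|\le\lambda_{k+1}+h^*(A)+\gamma t$$
*with probability $1-o(1)$, uniformly in $A$.*

For $\alpha\in(0,1]$, define $\Lambda^*(d,k,\epsilon,\delta,\alpha)$ in the same way as $\lambda^*$, but as the threshold on $\lambda_k$ for error $\lambda_{k+1}+\delta\lambda_k$ on inputs of aspect ratio at least $\alpha$.

**COROLLARY 1.3.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and let $k=o(d)$. Then*
$$\lambda^*=(1+o(1))\frac{dk\sqrt{1-\delta^2}}{\epsilon\delta},\qquad
\Lambda^*=(1+o(1))\frac d{\epsilon\delta}\Big((k-1)\sqrt{1-\alpha^2\delta^2}+\sqrt{1-\delta^2}\Big).$$

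So for $k\ge2$ a small aspect ratio does require more data. The extra factor is asymptotically at most $(1-\delta^2)^{-1/2}$, however small the aspect ratio is.

**Rank-1 approximation.** The first problem in [12] is to output a unit vector $v$ with $\mathbf E[v^TAv]\ge(1-\delta)\lambda_1$. Its threshold $\lambda^*(d,\epsilon,\delta)$ is shown there to lie between $\Omega(d\log(1/\delta)/\epsilon)$ and $O(d\log(1/\delta)/(\epsilon\delta))$. We locate it within a factor of two.

**THEOREM 1.4.** *For fixed $\epsilon>0$ and $\delta\in(0,1/2)$,*
$$\Big(\frac12-o(1)\Big)\frac d{\epsilon\delta}\le\lambda^*(d,\epsilon,\delta)\le(1+o(1))\frac d{\epsilon\delta}.$$

**Related work.** Chaudhuri, Sarwate and Sinha [3] analyze the exponential mechanism for the top eigenvector and prove a packing lower bound on the angular error. Local packings of this kind, like the volume arguments of Hardt and Talwar [11], can identify orders of magnitude but lose constant factors. The contribution of Theorem 1.1 is the exact function (1.1).

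Later purely private algorithms [1, 14, 15] bound Frobenius error or captured variance when one data vector changes. Tran, Vishnoi and Vu [18] give spectral norm bounds under approximate privacy and an eigengap assumption.

**Comparison to [7].** D'Orsi, Novikov and McKelvie determine, up to constants, the error of releasing a whole matrix under nuclear norm adjacency. A perturbation of unit spectral norm can have nuclear norm $d$, so in the present model their mechanism gives error $O(d^2/\epsilon)$.

**Comparison to [19].** Yun and Dudeja compute the exact asymptotic utility and privacy loss of the exponential mechanism, for fixed $k$ and a positive eigengap. Our asymptotics concern the best mechanism under worst-case pure privacy.

**Techniques.** For the lower bound, fix an output subspace and consider the inputs on which it is accurate. We rotate their top eigenvectors away from this subspace, each at its own rate, so that the matrix moves at speed at most one in spectral norm. Volume then expands at exponential rate about $d$ times the sum in (1.1), while the probability of the output decays at rate at most $\epsilon$. If the first rate is larger, almost all of the posterior mass lies on inputs for which the output is inaccurate.

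For the matching mechanism we add Gaussian noise to weighted eigenvectors and keep only the span. We then restore pure privacy with an envelope of measures. Envelopes go back to Borgs, Chayes, Smith and Zadik [2]; see also Fitzsimons [10] and the extension lemma of Chen, Sridharan and Steurer [4]. Normalizing an envelope ordinarily doubles $\epsilon$. We avoid this loss by proving that ours has mass $1+o(1)$ on every input.

**Open problems.** We leave open whether Theorem 1.2 can be achieved in polynomial time, the exact error when $k$ is proportional to $d$, and the constant in Theorem 1.4.

**Organization.** Section 2 collects the tools. Sections 3 and 4 give the upper bounds, and Section 5 proves the lower bounds and Corollary 1.3. Section 6 constructs the envelope used in Section 4.

## 2 Preliminaries

All inputs are real psd matrices. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A *frame* is a matrix with orthonormal columns. For each $A$, fix a frame $U_A=(u_1(A),\dots,u_k(A))$ of top eigenvectors, and put $\Pi_A=I-U_AU_A^T$. For a subspace $Q$, let $P_Q$ be the projection onto $Q^\perp$. All $o(1)$ terms are uniform in the input matrices.

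**DEFINITION 2.1.** A mechanism $M$, that is, a Markov kernel, is *$\epsilon$-differentially private* if $\Pr[M(A)\in E]\le e^\epsilon\Pr[M(A')\in E]$ for every event $E$ whenever $\|A-A'\|\le1$.

We use composition, post-processing and the Laplace mechanism [8]. Each eigenvalue has sensitivity one, by Weyl's inequality. If a loss has sensitivity one, sampling with density proportional to $\exp(-\epsilon\cdot\mathrm{loss}/2)$ is $\epsilon$-differentially private [16].

**FACT 2.2** ([5, Theorem II.13]). *For an $N\times k$ standard Gaussian matrix with $N\ge k$, each of the events $\sigma_{\max}>\sqrt N+\sqrt k+u$ and $\sigma_{\min}<\sqrt N-\sqrt k-u$ has probability at most $e^{-u^2/2}$.*

**FACT 2.3** (Parrott [17]). *If $A$ is symmetric and $V$ is a frame spanning $Q$, then $\min_C\|A-VCV^T\|=\|P_QA\|$.*

Averaging $C$ with $C^T$ shows that a symmetric $C$ attains the minimum. The next lemma is a form of the Davis–Kahan bound [6].

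**LEMMA 2.4.** *If $\|A-B\|\le r$ and $j\le k$, then $(g_j(B)-r)\,|\Pi_Au_j(B)|\le r$.*

*Proof.* We have $(\lambda_j(B)I-A)\Pi_Au_j(B)=\Pi_A(B-A)u_j(B)$. On the range of $\Pi_A$, the eigenvalues of $\lambda_j(B)I-A$ are at least $\lambda_j(B)-\lambda_{k+1}(A)\ge g_j(B)-r$. ∎

**The cost function.** For $g>h>0$ and $\tau\ge0$, define
$$c(g;h,\tau)=\sqrt{\Big(\frac gh-1\Big)\Big(1+\frac g{h+2\tau}\Big)},\qquad\psi(g;h,\tau)=\frac{c(g;h,\tau)}g.$$
Set both to zero for $g\le h$. The sum in (1.1) is $\sum_{j\le k}\psi(g_j;h,\tau)$. With $\lambda=\tau+g$ and $s=\tau+h$,
$$c(g;h,\tau)^2=\frac{(\lambda^2-s^2)_+}{s^2-\tau^2}.\tag{2.1}$$

**LEMMA 2.5.** *The functions $c$ and $\psi$ have the following properties.*

*(a) For $g>0$, $\psi\le\sqrt{(h^{-2}-g^{-2})_+}$, with equality if $\tau=0$. In particular $\psi\le 1/h$ and $h^*(A)\le t$.*

*(b) The function $c$ is nondecreasing in $g$. For $0<a\le1$, both $c(ag;h,\tau)$ and $c(g;h/a,\tau)$ are at most $\sqrt a\,c(g;h,\tau)$.*

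*(c) The function $\psi^2$ is $2h^{-3}$-Lipschitz in each of $g$ and $\tau$.*

*(d) For $0<\gamma\le1$, the function $(c-\gamma)_+$ is $3/(\gamma h)$-Lipschitz in $g$.*

*Proof.* Part (a) follows from $h+2\tau\ge h$, and part (b) from $(ag/h-1)_+\le a(g/h-1)_+$. For (c), differentiate $\psi^2=(1/h-1/g)(1/(h+2\tau)+1/g)$ on $g>h$.

For (d), write $c^2=vy$ with $v=g/h-1$ and $y=1+g/(h+2\tau)\le2+v$. Then $y^2\le2y+c^2$, so $y\le2+c$. Also $2c\,\partial_gc=y/h+v/(h+2\tau)\le2y/h$. Hence $\partial_gc\le(2+c)/(hc)\le3/(\gamma h)$ wherever $c\ge\gamma$. ∎

## 3 Rank-1 approximation

The upper bound in Theorem 1.4 follows from a sharper analysis of the mechanism used in [3, 12].

**LEMMA 3.1.** *If $v\in\mathbb S^{d-1}$ has density proportional to $\exp(\epsilon v^TAv/2)$, then $\mathbf E[\lambda_1-v^TAv]\le(1+o(1))d/\epsilon$.*

*Proof.* Write $v=(v_1,y)$ in the eigenbasis of $A$. The loss is $y^TGy$ for some $G\succeq0$. Let $N(\beta)$ be the mean of $e^{-\beta y^TGy}$ for uniform $v$. Let $N_0(\beta)$ be its mean for $y$ uniform in the unit ball of $\mathbb R^{d-1}$.

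The first law of $y$ has density $\kappa_d(1-|y|^2)^{-1/2}$ with respect to the second, where $\kappa_d$ is the mean of $|v_1|$ for uniform $v$. Since $\kappa_d\ge1/d$, we get $N\ge N_0/d$. This density increases with $|y|$, while the spherical average of $e^{-\beta y^TGy}$ decreases. Chebyshev's association inequality therefore gives $N\le N_0$.

For $\beta'<\beta$, rescaling $y$ gives $N_0(\beta')\le(\beta/\beta')^{d/2}N_0(\beta)$. With $\beta=\epsilon/2$, Jensen's inequality under the law of the mechanism yields
$$(\beta-\beta')\,\mathbf E[y^TGy]\le\log\frac{N(\beta')}{N(\beta)}\le\log d+\frac d2\log\frac\beta{\beta'}.$$
Take $\beta'=(1-d^{-1/2})\beta$. ∎

## 4 Rank-$k$ approximation

The mechanism releases the top eigenvalues, then a subspace, and finally a matrix supported on that subspace. Almost all of the privacy budget goes to the subspace.

**DEFINITION 4.1.** Consider weights $w_j(A)=f(g_j(A)-\kappa(A))$ for $j\le k$. They are *$(\epsilon,\gamma,L)$-admissible* if, with $t=dk/\epsilon$:

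1. $f:\mathbb R\to[0,\infty)$ is $(L/t)$-Lipschitz and vanishes on $(-\infty,t/L]$;
2. $\kappa$ is nonnegative and $6$-Lipschitz in the spectral norm;
3. for every $A$, omitting terms of weight zero,
$$\sum_j\frac{w_j(A)}{g_j(A)}\le(1-\gamma)\frac\epsilon d.\tag{4.1}$$

Put $W_A=U_A\operatorname{diag}(w_j(A))$. Let $Z\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries, and put $\eta=3(k/d)^{1/4}=o(1)$. Call $Z$ *typical for $A$* if its singular values lie in $[1-\eta,1+\eta]$ and $\|U_A^TZ\|\le\eta$. By Fact 2.2, this fails with probability at most $3e^{-\sqrt{dk}/2}$.

**LEMMA 4.2.** *Fix $\epsilon>0$, $\gamma\in(0,1)$ and $L\ge1$, and let $k=o(d)$. For any $(\epsilon,\gamma,L)$-admissible weights, there is an $\epsilon$-differentially private mechanism that returns a $k$-dimensional subspace or FAIL, and whose output on $A$ is within total variation distance $o(1)$ of $\operatorname{span}(W_A+Z)$. The bound is uniform in $A$ and in the weights.*

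We prove this lemma in Section 6. Fix $\gamma\in(0,1/8]$.

**Algorithm 1** (Rank-$k$ approximation)

1. For $j\le k+1$, let $\hat\lambda_j$ be $\lambda_j+\mathrm{Lap}\big(\frac{k+1}{\gamma\epsilon}\big)$, rounded to an integer. Put $\hat\tau=(\hat\lambda_{k+1})_+$ and $\hat g_j=(\hat\lambda_j-\hat\lambda_{k+1})_+$.
2. Let $\hat h$ be the least $h\ge\gamma t$ with $\sum_{j\le k}\psi(\hat g_j;h,\hat\tau)\le(1-3\gamma)\epsilon/d$.
3. Define $f(g)=(c(g;\hat h,\hat\tau)-\gamma)_+$ and $\kappa=3\Delta$, where
$$\Delta(A)=\max\Big\{|\hat\tau-\tau(A)|,\ \max_{j\le k}|\hat g_j-g_j(A)|\Big\}.$$
Obtain a subspace $Q$ from Lemma 4.2 with privacy parameter $(1-2\gamma)\epsilon$. On FAIL, return $0$.
4. Let $V$ be a frame spanning $Q$. Sample a symmetric $k\times k$ matrix $C$ with density proportional to $\exp(-\frac{\gamma\epsilon}2\|A-VCV^T\|)$. Return $VCV^T$.

**LEMMA 4.3.** *Algorithm 1 is $\epsilon$-differentially private.*

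*Proof.* Steps 1 and 4 each cost $\gamma\epsilon$. It suffices to show that the weights are $((1-2\gamma)\epsilon,\gamma,6/\gamma^2)$-admissible for every outcome of step 1.

Condition 1 follows from $\hat h\ge\gamma t$ and Lemma 2.5(d). Condition 2 holds because $\Delta$ is $2$-Lipschitz. If $w_j>0$, then $\hat g_j-2\Delta\ge g_j-3\Delta>0$. Lemma 2.5(b) gives
$$w_j\le c(\hat g_j-2\Delta;\hat h,\hat\tau)\le\Big(1-\frac\Delta{\hat g_j}\Big)c(\hat g_j;\hat h,\hat\tau)\le g_j\,\psi(\hat g_j;\hat h,\hat\tau).$$
Hence $\sum_jw_j/g_j\le(1-3\gamma)\epsilon/d\le(1-\gamma)(1-2\gamma)\epsilon/d$. ∎

**LEMMA 4.4.** *With probability $1-o(1)$, Algorithm 1 has error at most $\tau+h^*(A)+O(\gamma)t$.*

*Proof.* With probability $1-o(1)$ we have $\Delta=O(1+k\log d/(\gamma\epsilon))=o(t)$. Condition on this event.

*The value of $\hat h$.* Put $h_1=(h^*+\gamma t)/(1-4\gamma)^2$. By Lemma 2.5(b), $\sum_j\psi(g_j;h_1,\tau)\le(1-4\gamma)\epsilon/d$. By Lemma 2.5(c), passing to $\hat g_j$ and $\hat\tau$ changes each term by at most $\sqrt{4\Delta/h_1^3}=o(1/t)$. The sum thus changes by $o(\epsilon/d)$, and so $\hat h\le h_1\le h^*+O(\gamma)t$.

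*The subspace.* Put $h_2=\hat h+3\Delta$, $a=\hat h/h_2=1-o(1)$ and $c_j=c(g_j;h_2,\tau)$. Suppose $g_j>h_2$. Then $g_j-3\Delta\ge ag_j$, and since $\hat h+2\hat\tau\le h_2+2\tau$,
$$c(ag_j;\hat h,\hat\tau)^2=\Big(\frac{g_j}{h_2}-1\Big)\Big(1+\frac{ag_j}{\hat h+2\hat\tau}\Big)\ge ac_j^2.$$
Consequently $\sqrt a\,c_j\le w_j+\gamma$ for every $j$.

By Lemma 4.2, except with probability $o(1)$ we may take $Q=\operatorname{span}(W_A+Z)$ with $Z$ typical for $A$. Let $v\perp Q$ be a unit vector, and put $p=U_A^Tv$ and $q=|\Pi_Av|$. Then $|W_A^Tv|=|Z^Tv|\le q+2\eta$. For large $d$ this gives
$$\Big(\sum_jc_j^2p_j^2\Big)^{1/2}\le\frac{q+2\eta+\gamma}{\sqrt a}\le q+2\gamma,$$
so $\sum_jc_j^2p_j^2-q^2\le5\gamma$. Let $s=\tau+h_2$. By (2.1),
$$|Av|^2\le\sum_{j\le k}\lambda_j^2p_j^2+\tau^2q^2\le s^2+(s^2-\tau^2)\Big(\sum_jc_j^2p_j^2-q^2\Big)\le(s+5\gamma h_2)^2,$$
where the last step uses $s^2-\tau^2\le2sh_2$. Hence $\|P_QA\|\le\tau+h^*+O(\gamma)t$.

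*The last step.* The function $F(C)=\frac{\gamma\epsilon}2\|A-VCV^T\|$ is convex on a space of dimension at most $k^2$. If $C_0$ minimizes it, then
$$F\big((C+C_0)/2\big)-F(C_0)\le\big(F(C)-F(C_0)\big)/2.$$
A change of variables gives $\mathbf E\,e^{(F(C)-F(C_0))/2}\le2^{k^2}$. By Markov's inequality and Fact 2.3, with probability at least $1-1/d$ the error exceeds $\|P_QA\|$ by at most $O((k^2+\log d)/(\gamma\epsilon))=o(t)$. ∎

Theorem 1.2 follows from Lemmas 4.3 and 4.4 after rescaling $\gamma$.

## 5 Lower bounds

Both lower bounds come from one non-asymptotic inequality. We need the law of a block of a random frame.

**FACT 5.1** ([9, Chapter 7]). *Let $m\le n\le D-m$. The last $D-n$ rows $Y$ of a uniformly random $D\times m$ frame have density proportional to $\det(I-Y^TY)^{(n-m-1)/2}$ on $\{\|Y\|<1\}$.*

**LEMMA 5.2.** *Let $H\subseteq\mathbb R^d$ have dimension $D$, and let $m+1\le n\le D-m$. Let $U$ be a uniformly random frame of $m$ vectors in $H$. Put $A(U)=A_0+UGU^T$, where $A_0\succeq0$ and $G=\operatorname{diag}(g_j)\succ0$ are fixed. Suppose an $\epsilon$-differentially private mechanism, run on $A(U)$, outputs one of countably many $n$-dimensional subspaces $Q\subseteq H$. Then for all angles $\theta_j>0$ and integers $r\ge1$ with $\theta_j'=\theta_j+r/g_j<\pi/2$,*
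$$\Pr\big[U^TP_QU\preceq\operatorname{diag}(\sin^2\theta_j)\big]\le e^{\epsilon r}R,\qquad R=\prod_{j=1}^m\Big(\frac{\sin\theta_j}{\sin\theta_j'}\Big)^{D-n}(\cos\theta_j')^{-n}.$$

*Proof.* Fix $Q$, and let $E_Q$ be the set of frames satisfying the event. Write $U=\binom XY$ according to the decomposition of $H$ into $Q$ and its complement.

*A path of frames.* For $0\le\rho\le r$, put
$$\theta_j(\rho)=\theta_j+\frac\rho{g_j},\qquad T(\rho)=\operatorname{diag}\Big(\frac{\sin\theta_j(\rho)}{\sin\theta_j}\Big),\qquad\Psi(\rho)=T^{-1}\dot T=\operatorname{diag}\Big(\frac{\cot\theta_j(\rho)}{g_j}\Big).$$
For $U\in E_Q$, let $Y(\rho)=YT(\rho)$ and $S(\rho)=Y(\rho)^TY(\rho)$. Then
$$S(\rho)\preceq\operatorname{diag}(\sin^2\theta_j(\rho))\prec I.\tag{5.1}$$
Let $X(\rho)$ solve the linear equation $\dot X=-X(I-S)^{-1}S\Psi$, starting from the given block $X$. Both $X^TX$ and $I-S$ solve
$$\dot M=-M(I-S)^{-1}S\Psi-\Psi S(I-S)^{-1}M,$$
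and they agree at $\rho=0$. So $U(\rho)=\binom{X(\rho)}{Y(\rho)}$ remains a frame.

*Its speed.* We have $U^T\dot U=-S\Psi+S\Psi=0$. Put $V=\dot UG$ and $C=\Psi G=\operatorname{diag}(\cot\theta_j(\rho))$. By (5.1),
$$V^TV=C\big(S(I-S)^{-1}S+S\big)C=C\big((I-S)^{-1}-I\big)C\preceq C\operatorname{diag}(\tan^2\theta_j(\rho))\,C=I.$$
Since $U^TV=0$, the derivative $\dot A=VU^T+UV^T$ has norm $\|V\|\le1$. Write $\Phi_Q(U)=U(r)$, and let $p(Q\mid U)$ be the probability of output $Q$ on $A(U)$. Applying privacy $r$ times along the path gives
$$p(Q\mid U)\le e^{\epsilon r}p(Q\mid\Phi_Q(U)).\tag{5.2}$$

*Its effect on volume.* Let $\sigma$ be the uniform measure on frames, and let $\sigma'$ be the image of $\sigma|_{E_Q}$ under $\Phi_Q$. The map $Y\mapsto YT(r)$ has Jacobian $(\det T(r))^{D-n}$. By Fact 5.1 and (5.1), the $Y$-marginal of $\sigma'$ has density at most
$$(\det T(r))^{-(D-n)}\Big(\frac{\det(I-S(0))}{\det(I-S(r))}\Big)^{(n-m-1)/2}\le R$$
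with respect to the $Y$-marginal of $\sigma$.

The equation for $X$ commutes with left multiplication by $O(n)$, so both measures are invariant under this group. The group acts transitively on the frames with a given $Y$. The two measures therefore have the same conditional law given $Y$, and $\sigma'\le R\sigma$. Together with (5.2), this gives
$$\sum_Q\int_{E_Q}p(Q\mid U)\,d\sigma\le e^{\epsilon r}R\sum_Q\int p(Q\mid U)\,d\sigma=e^{\epsilon r}R.\qquad∎$$

**COROLLARY 5.3.** *Fix $\epsilon,\beta>0$ and let $k\le\ell=o(d)$. Let $A=\tau I+\sum_{j\le k}g_ju_ju_j^T$, where $\tau,g_j\ge0$ and $(u_1,\dots,u_k)$ is a uniformly random frame. Let $J\subseteq[k]$ and angles $\theta_j\in(0,\pi/2)$ satisfy*
$$g_j\ge\beta t,\qquad\frac\beta t\le\frac{\cot\theta_j}{g_j}\le\frac1{\beta t}\quad(j\in J),\qquad\sum_{j\in J}\frac{\cot\theta_j}{g_j}\ge(1+\beta)\frac\epsilon d.$$
*If an $\epsilon$-differentially private mechanism outputs one of countably many subspaces $Q$ of dimension at most $\ell$, then, with $U_J=(u_j)_{j\in J}$,*
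$$\Pr\big[U_J^TP_QU_J\preceq\operatorname{diag}(\sin^2\theta_j)\big]\le e^{-\Omega_\beta(dk)}.$$

*Proof.* Condition on the $u_j$ with $j\notin J$, and let $H$ be their orthogonal complement. Replace $Q$ by an $(\ell+1)$-dimensional subspace of $H$ that contains the projection of $Q$ onto $H$. This is post-processing, and it does not increase the distance of any vector in $H$ from the output. So it suffices to apply Lemma 5.2 with $m=|J|$, $n=\ell+1$ and $D-n=(1-o(1))d$.

Take $r=\lceil xt\rceil$, where $x>0$ is a small constant depending on $\beta$. We have $r/g_j\le2x/\beta$ and $\cot\theta_j\ge\beta^2$, so $\cos\theta_j'=\Omega_\beta(1)$. Moreover,
$$\log\frac{\sin\theta_j'}{\sin\theta_j}=\log\Big(\cos\frac r{g_j}+\cot\theta_j\sin\frac r{g_j}\Big)\ge\frac{r\cot\theta_j}{g_j}-O_\beta(x^2).$$
The logarithm of the probability is therefore at most
$$-(\beta-o(1))\epsilon r+O_\beta(x^2dk)+O_\beta(k\ell).$$
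Since $\epsilon r\ge xdk$, this is at most $-\beta xdk/2$ for small $x$ and large $d$. ∎

### 5.1 Rank-1 approximation

*Proof of Theorem 1.4.* The upper bound is Lemma 3.1. For the lower bound, put $g=d/\epsilon$, take $\lambda\ge g$, and let $A=(\lambda-g)I+guu^T$ with $u$ uniform on the sphere. Rounding the output $v$ to a countable dense set changes its utility arbitrarily little.

Apply Corollary 5.3 with $k=\ell=1$ and $\cot\theta_1=1+\beta$. With probability $1-o(1)$,
$$\lambda-v^TAv=g\sin^2\angle(u,v)\ge\frac g{1+(1+\beta)^2}.$$
As $\beta>0$ is arbitrary, expected loss at most $\delta\lambda$ requires $\lambda\ge(1/2-o(1))g/\delta$. This bound exceeds $g$ because $\delta<1/2$, so the restriction $\lambda\ge g$ loses nothing. ∎

### 5.2 Rank-$k$ approximation

*Proof of Theorem 1.1.* We prove the statement with $3\gamma$ in place of $\gamma$. Every output satisfies $\|A-B\|\ge\lambda_{\ell+1}=\tau$, so we may assume $h^*>2\gamma t$. Put $h=h^*-\gamma t$ and $s=\tau+h$. Round $B$ to a countable dense set of matrices of rank at most $\ell$, moving it by at most $\gamma t$. It now suffices to bound $\Pr[\|A-B\|\le s]$.

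By continuity, the sum in (1.1) equals $\epsilon/d=k/t$ at $h^*$. Since $h^*\le t$, we have $\gamma t\le h\le(1-\gamma)h^*$. Put $\psi_j=\psi(g_j;h,\tau)$. Lemma 2.5(b) gives $\sum_j\psi_j\ge(1+\gamma/2)k/t$.

Let $\beta=\gamma/4$ and $J=\{j:\psi_j\ge\beta/t\}$. Then $\sum_{j\in J}\psi_j\ge(1+\beta)\epsilon/d$. For $j\in J$ we also have $g_j>h\ge\beta t$ and $\psi_j\le1/h\le1/(\beta t)$. So the angles defined by $\cot\theta_j=g_j\psi_j$ meet the hypotheses of Corollary 5.3. By (2.1),
$$\sin^2\theta_j=\frac{s^2-\tau^2}{\lambda_j^2-\tau^2}.$$

Let $Q$ be the column space of $B$. If $\|A-B\|\le s$, then $\|P_QA\|\le s$, that is, $P_QA^2P_Q\preceq s^2P_Q$. With $\Gamma=\operatorname{diag}(\lambda_j^2-\tau^2)_{j\in J}$ we have $A^2\succeq\tau^2I+U_J\Gamma U_J^T$. It follows that $\|P_QU_J\Gamma^{1/2}\|^2\le s^2-\tau^2$, or equivalently
$$U_J^TP_QU_J\preceq(s^2-\tau^2)\Gamma^{-1}=\operatorname{diag}(\sin^2\theta_j).$$
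By Corollary 5.3, this has probability $e^{-\Omega_\gamma(dk)}$. ∎

**Aspect ratio.** It remains to solve (1.1) for the extremal spectra.

*Proof of Corollary 1.3.* For $z\in(0,1)$, put
$$\Lambda(z)=\frac d{\epsilon z}\Big((k-1)\sqrt{1-\alpha^2z^2}+\sqrt{1-z^2}\Big).$$
If the aspect ratio is at least $\alpha$, then $g_j\le\lambda_k/\alpha$ for $j<k$, and $g_k\le\lambda_k$. By Lemma 2.5(a), $\lambda_k\ge\Lambda(z)$ implies $h^*\le z\lambda_k$. Equality holds for the spectrum with $\tau=0$, $\lambda_k=\Lambda(z)$ and $\lambda_j=\lambda_k/\alpha$ for $j<k$.

Fix $0<z_1<\delta<z_2<1$. The margins $|\delta-z_i|\Lambda(z_i)$ are $\Omega(t)$. Theorems 1.1 and 1.2 therefore give $\Lambda(z_2)\le\Lambda^*\le\Lambda(z_1)$ for large $d$. As $z\to\delta$, the ratio $\Lambda(z)/\Lambda(\delta)$ tends to $1$ uniformly in $d$, $k$ and $\alpha$. This proves the formula for $\Lambda^*$.

The same argument gives $\lambda^*$. Indeed, $\lambda_1\ge t\sqrt{1-z^2}/z$ implies $h^*\le z\lambda_1$, with equality when $A$ is $t\sqrt{1-z^2}/z$ times a rank-$k$ projection. ∎

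## 6 Making the Gaussian subspace purely private

This section proves Lemma 4.2. Here $A$ and $B$ both denote inputs, and the admissible weights are fixed. Definition 4.1 implies that $w_j\le Lg_j/t$, and that $w_j>0$ only if $g_j>t/L$.

Let $\varphi(Z)=(d/2\pi)^{dk/2}e^{-d\|Z\|_F^2/2}$ be the density of $Z$. Let $\nu_A$ be the law of $\operatorname{span}(W_A+Z)$, and let $\mu_A\le\nu_A$ be the part of this law contributed by $Z$ typical for $A$. The mass of $\mu_A$ is $1-o(1)$. Our goal is to dominate all the measures $e^{-\epsilon\|A-B\|}\mu_B$, for a given $A$, by one measure of mass $1+o(1)$.

### 6.1 Aligning the eigenvectors

The first estimate adapts the standard proof that Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm [13].

**LEMMA 6.1.** *Put $K=12L$. For all $A,B$ there is $O\in O(k)$ with $\|W_B-W_AO\|_F\le K\sqrt k\,\|A-B\|/t$.*

*Proof.* Put $A'=A-(\tau(A)+\kappa(A))I$, and define $B'$ likewise. Then $\|A'-B'\|\le8\|A-B\|$ and $f(A')=U_AW_A^T$. Let $(a_i,u_i)$ and $(b_j,v_j)$ be the ordered eigenpairs of $A'$ and $B'$. Since $f(a_i)=f(b_j)=0$ for $i,j>k$,
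$$\|f(A')-f(B')\|_F^2=\sum_{\min(i,j)\le k}(f(a_i)-f(b_j))^2\langle u_i,v_j\rangle^2\le\frac{L^2}{t^2}\sum_{\min(i,j)\le k}\langle u_i,(A'-B')v_j\rangle^2.$$
The last sum is at most $2k\|A'-B'\|^2\le128k\|A-B\|^2$. Finally,
$$\min_O\|W_B-W_AO\|_F^2=\|W_A\|_F^2+\|W_B\|_F^2-2\|W_A^TW_B\|_*\le\|f(A')-f(B')\|_F^2,$$
because $\|W_A^TW_B\|_*=\|f(A')f(B')\|_*\ge\operatorname{tr}(f(A')f(B'))$. ∎

### 6.2 Nearby inputs

**LEMMA 6.2.** *There is $x_0=x_0(\gamma,L)>0$ such that, for large $d$, $\mu_B\le e^{\epsilon\|A-B\|}\nu_A$ whenever $\|A-B\|\le x_0t$.*

*Proof.* Write $\|A-B\|=xt$, so that $\epsilon\|A-B\|=dkx$. Put $E=W_B-W_AO$, with $O$ from Lemma 6.1. By rotation invariance, $\operatorname{span}(W_AO+Z)$ has law $\nu_A$. So it suffices to show, for $Z$ typical for $B$, that
$$\log\frac{\varphi(Z)}{\varphi(Z+E)}=d\langle U_B^TZ,U_B^TE\rangle+d\langle Z,\Pi_BE\rangle+\frac d2\|E\|_F^2\le dkx.$$
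The first term is at most $\eta K\,dkx$, and the third is at most $K^2dkx^2/2$.

For the second term, $\Pi_BE=-\Pi_BW_AO$. If $w_j(A)>0$, then $g_j(A)-xt\ge(1-Lx)g_j(A)$. For $x<1/L$, Lemma 2.4 and (4.1) give
$$\|\Pi_BE\|_*\le\sum_jw_j(A)\,|\Pi_Bu_j(A)|\le\frac{xt}{1-Lx}\sum_j\frac{w_j(A)}{g_j(A)}\le\frac{(1-\gamma)kx}{1-Lx}.$$
As $\|Z\|\le1+\eta$, the three terms sum to at most
$$dkx\Big(\eta K+\frac{(1+\eta)(1-\gamma)}{1-Lx}+\frac{K^2x}2\Big).$$
The bracket is at most $1$ once $x_0$ and $\eta$ are small in terms of $\gamma$ and $L$. ∎

### 6.3 Distant inputs

For distant $B$, the quadratic term above is too large. We bound instead the volume of all the noisy matrices that such inputs can produce.

**LEMMA 6.3.** *For every $A$ and $r>0$ there is a measure $\nu_{A,r}$ with $\mu_B\le\nu_{A,r}$ for all $B$ satisfying $\|A-B\|\le r$. Its mass is at most*
$$\exp\big((1-\gamma)\epsilon r+\zeta\,(dk+\epsilon r)\big),$$
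*where $\zeta=o(1)$ depends only on $d$, $k$ and $L$.*

*Proof.* Put $x=r/t$. Let $Y=W_B+Z$, with $Z$ typical for $B$. Its columns are $y_j=w_ju_j+z_j$, where $w_j$, $u_j$ and $g_j$ now refer to $B$. Put $a_j=rw_j/g_j$, or $a_j=0$ if $w_j=0$, and put $b_j=a_j+\sqrt{1+a_j^2}$. Since $\log b_j=\operatorname{arsinh}a_j\le a_j$,
$$1\le b_j\le1+2Lx,\qquad\sum_j\log b_j\le(1-\gamma)kx.\tag{6.1}$$

*Each column.* Let $v$ be a unit vector in the range of $\Pi_A$, and put $\xi=|\langle v,u_j\rangle|$. Lemma 2.4 implies $g_j\xi\le r(1+\xi)$, so $w_j\xi\le a_j(1+\xi)$. Typicality gives $|\langle v,z_j\rangle|\le\sqrt{1-\xi^2}+2\eta$. By the Cauchy–Schwarz inequality,
$$|\langle v,y_j\rangle|\le a_j+a_j\xi+\sqrt{1-\xi^2}+2\eta\le b_j+2\eta.$$
Hence $|\Pi_Ay_j|\le(1+2\eta)b_j$.

*A set that does not depend on $B$.* By Lemma 6.1, choose $O$ with $\|W_BO-W_A\|_F\le K\sqrt k\,x$. Put $Y'=YO$ and $T=O^T\operatorname{diag}(b_j)O$. Then
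$$\|\Pi_AY'T^{-1}\|_F\le(1+2\eta)\sqrt k,\qquad\|U_A^T(Y'-W_A)\|_F\le(Kx+2)\sqrt k.$$
By (6.1), $T$ belongs to the set of symmetric matrices with $I\preceq T\preceq(1+2Lx)I$ and $\log\det T\le(1-\gamma)kx$. This set contains an $\eta$-net $\mathcal N$ in spectral norm with $|\mathcal N|\le(1+2(1+2Lx)/\eta)^{k^2}$.

If $T'\in\mathcal N$ is within $\eta$ of $T$, then $\|T(T')^{-1}\|\le1+\eta$. So for $\eta\le1/2$, the matrix $Y'$ lies in
$$\Omega=\bigcup_{T'\in\mathcal N}\Big\{X:\ \|\Pi_AX(T')^{-1}\|_F\le(1+4\eta)\sqrt k,\ \ \|U_A^T(X-W_A)\|_F\le(Kx+2)\sqrt k\Big\}.$$
The map $Y\mapsto YO$ preserves both span and Lebesgue measure. Also, for typical $Z$,
$$\varphi(Z)\le\varphi_0:=(d/2\pi)^{dk/2}e^{-dk(1-\eta)^2/2}.$$
Let $\nu_{A,r}$ be the image under span of $\varphi_0$ times Lebesgue measure on $\Omega$. It dominates every $\mu_B$ with $\|A-B\|\le r$.

*Its mass.* A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$. Right multiplication by $T'$ on $(d-k)\times k$ matrices has Jacobian $(\det T')^{d-k}\le e^{(1-\gamma)dkx}$. Therefore
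$$\begin{aligned}
\varphi_0\operatorname{vol}(\Omega)&\le\varphi_0\,|\mathcal N|\,e^{(1-\gamma)dkx}\Big(\frac{2\pi e(1+4\eta)^2}{d-k}\Big)^{k(d-k)/2}\Big(\frac{2\pi e(Kx+2)^2}k\Big)^{k^2/2}\\
&\le e^{(1-\gamma)dkx}\cdot e^{5\eta dk}\,|\mathcal N|\,(ed/k)^{k^2/2}(Kx+2)^{k^2}.
\end{aligned}$$
The factors after the first have total logarithm at most $5\eta dk+O_L\big(k^2(\log(d/k)+1+x)\big)$. Since $k=o(d)$, this is $o(1)\cdot dk(1+x)$. Substituting $dkx=\epsilon r$ completes the proof. ∎

### 6.4 The envelope

*Proof of Lemma 4.2.* Group the distant inputs by $r=\lceil\|A-B\|\rceil$. By Lemmas 6.2 and 6.3, for every $B$,
$$e^{-\epsilon\|A-B\|}\mu_B\le\nu_A+\sum_{r\in\mathbb N,\ r>x_0t}e^{-\epsilon(r-1)}\nu_{A,r}.\tag{6.2}$$
In this sum $dk<\epsilon r/x_0$. Once $\zeta(1+1/x_0)\le\gamma/2$, the sum has mass at most $e^\epsilon\sum_{r>x_0t}e^{-\gamma\epsilon r/2}=o(1)$.

Let $m_A$ be the least measure that dominates $e^{-\epsilon\|A-B\|}\mu_B$ for all $B$. It exists: take the essential supremum of the densities with respect to the right side of (6.2). By the triangle inequality,
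$$m_A\le e^{\epsilon\|A-A'\|}m_{A'}\qquad\text{for all inputs }A,A'.\tag{6.3}$$
In particular, $m_A$ depends continuously on $A$. Since $m_A\ge\mu_A$, there is a positive $\beta=o(1)$ such that $\mu_A$ and $m_A$ both have mass in $[1-\beta,1+\beta]$ for every $A$.

The mechanism outputs a subspace according to $m_A/(1+\sqrt\beta)$, and outputs FAIL with the remaining probability. On subspaces, privacy follows from (6.3). The probability of FAIL always lies between
$$\frac{\sqrt\beta-\beta}{1+\sqrt\beta}\qquad\text{and}\qquad\frac{\sqrt\beta+\beta}{1+\sqrt\beta}.$$
The ratio of these bounds tends to $1$, so it is at most $e^\epsilon$ for large $d$. The mechanism is therefore $\epsilon$-differentially private.

Finally, both the output law and $\nu_A$ dominate $\mu_A/(1+\sqrt\beta)$, which has mass at least $1-\sqrt\beta$. Their total variation distance is thus at most $\sqrt\beta$. ∎

## References

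[1] K. Amin, T. Dick, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Differentially private covariance estimation. *NeurIPS*, 2019.

[2] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[3] K. Chaudhuri, A. Sarwate, and K. Sinha. A near-optimal algorithm for differentially-private principal components. *JMLR*, 2013.

[4] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[5] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

[7] T. d'Orsi, G. Novikov, and W. McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.

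[8] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[9] M. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

[10] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[12] M. Kapralov and K. Talwar. On differentially private low rank approximation. *SODA*, 2013.

[13] F. Kittaneh. On Lipschitz functions of normal operators. *Proc. AMS*, 1985.

[14] J. Leake, C. McSwiggen, and N. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. *STOC*, 2021.

[15] O. Mangoubi, Y. Wu, S. Kale, A. Thakurta, and N. Vishnoi. Private matrix approximation and geometry of unitary orbits. *COLT*, 2022.

[16] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

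[17] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 1978.

[18] P. Tran, N. Vishnoi, and V. Vu. Spectral perturbation bounds for low-rank approximation with applications to privacy. arXiv:2510.25670, 2025.

[19] Y. Yun and R. Dudeja. High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270, 2025.
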